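\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\se}{\sqrt{\epsilon}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{Pr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\I}[1]{\mathbf{1}[#1]}
\newcommand{\Ht}{\mathcal{H}_t}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Second-Order Regret and the Whittle Index for Slowly Switching Restless Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restless hidden Markov bandit of Meshram, Manjunath and Gopalan. It has a fixed number of two-state arms, a noisy binary signal from the one arm sampled in each slot, and transition probabilities that may depend on the action. We take the switching probabilities and the discount rate proportional to a small $\e$, and measure regret against a sampler who sees the states. Suppose that the limiting fully observed problem has a unique optimal arm in each state, and that this is not always the same arm. We show that the optimal regret per slot is an explicit multiple of $\se$ plus a positive second term, whose exact order is $\e^{2/3}$, $\e^{3/4}$ or $\e\log(1/\e)$. A finite test decides which. All three orders occur, and the first two occur only when sampling affects the transitions.

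When sampling does not affect the transitions and all rewards are distinct, we also compute the coefficient of the second term. We prove that the Whittle index policy then attains both terms and is within $O(\e)$ of optimal, and that a closed-form index does the same. With action-dependent transitions, an example shows that the Whittle index policy can lose a constant per slot.
\end{abstract}

\section{Introduction}

In a restless bandit, a sampler picks one of $N$ arms in each slot while all the arms keep changing state. In the hidden Markov bandit of Meshram, Manjunath and Gopalan \cite{MMG}, each arm has two states and even the sampled arm reveals only a noisy signal. Sampling may also alter the transition law. This paper asks how much reward is lost because the states are hidden, and whether Whittle's index policy \cite{Whittle} loses more than is necessary.

\subsection{Motivation}

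Two applications are proposed in \cite{MMG}. In channel selection the arms evolve regardless of the sampler. In advertisement placement, showing an item changes the user's interest in it. The structural results of \cite{MMG} need either a small discount factor or arms with short memory, and the evidence given there that the index policy performs well is numerical. That paper ends by asking for provably good approximations to the value and the index, and for policies with performance guarantees.

We address these questions for long horizons and long memory, as when a fading state or a user's interest persists over many slots. Let states switch at a rate of order $\e$. An arm that may have become attractive must be probed from time to time. Probing it every $k$ slots costs about $1/k$ per slot, and noticing its changes late costs about $\e k$. The regret should therefore have order $\se$, and many policies will achieve this order. The finer terms are what separate policies, and we will see that they also separate the two applications.

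\subsection{Literature Overview}

The standard justification of Whittle's policy is that of Weber and Weiss \cite{WW}. It requires a stability condition and lets the numbers of arms and plays grow together. For a fixed number of arms, index policies are in general suboptimal \cite{Ortner}. When sampling reveals the state exactly, Liu and Zhao \cite{LZ} obtain the index in closed form and prove optimality in some cases with identical arms. In that setting, Guha, Munagala and Shi \cite{GMS} give a policy with approximation ratio close to two. For noisy observations, indexability under parameter restrictions and approximate indices appear in \cite{MMG,LWZ}. See \cite{NM} for a recent survey.

Square-root regret rates for switching bandits are known up to logarithmic factors \cite{GM}, and steady-state regret under slow change is studied in \cite{SU}. Our $\e\log(1/\e)$ term is related to the exploration cost of Lai and Robbins \cite{LR} and to the filtering error of a slow chain \cite{KZ}.

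Observing only when a posterior exceeds a threshold is a known principle in change detection with costly observations \cite{BV,DS}. Our verification function is the integral of the value of a perpetual put on a random walk. Its representation through the extremum of the walk is due to Darling, Liggett and Taylor \cite{DLT}; see also \cite{Mordecki}.

\subsection{Summary of the Contributions}

Throughout, $N$, the rewards and the signal laws are fixed and $\e\to0$.
\begin{enumerate}
\item For general transitions, under a uniqueness assumption on the observed problem, Theorem~\ref{thm:tri} gives the leading term of the optimal regret and the exact order of the second term. Action-dependent transitions can force the sampler to monitor an arm whose change alone would not alter the best action. This produces the exponents $2/3$ and $3/4$.
\item For action-independent transitions, Theorem~\ref{thm:index} gives a closed-form approximation to the Whittle index.
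\item If in addition the rewards are distinct, Theorem~\ref{thm:whittle} determines the optimal regret up to $O(\e)$ and shows that Whittle's policy attains it. Thus the loss of Whittle's policy relative to the optimum is bounded per change of state, while the unavoidable loss has order $\e^{-1/2}$ unless one arm is always best. Exact indexability is not needed.
\item Theorem~\ref{thm:fail} shows that action independence cannot be dropped from Theorem~\ref{thm:whittle}.
\end{enumerate}

\section{Model Description and Preliminaries}

There are $N\ge2$ arms and slots $t=0,1,\dots$. The state is $X(t)\in\{0,1\}^N$ and the sampled arm is $A(t)$. Sampling arm $n$ in state $i$ earns $\eta_{n,i}$ and produces a signal that equals $1$ with probability $\rho_{n,i}$ and $0$ otherwise. We assume $\eta_{n,0}<\eta_{n,1}$ and $0<\rho_{n,0}<\rho_{n,1}<1$. Other arms earn nothing. A policy chooses $A(t)$ from the history $\Ht$ of past actions and signals.

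At the end of a slot the arms switch independently. Arm $n$ leaves state $i$ with probability $\e q_n(i,1)$ if it was sampled and $\e q_n(i,0)$ if it was not. All the $q_n(i,a)$ are positive. In the notation of \cite{MMG},
\[
\lambda_{n,0}=1-\e q_n(0,0),\quad \lambda_{n,1}=\e q_n(1,0),\quad
\mu_{n,0}=1-\e q_n(0,1),\quad \mu_{n,1}=\e q_n(1,1).
\]
The \emph{channel model} is the case $q_n(i,0)=q_n(i,1)=:q_n(i)$. The initial states are independent, with fixed probabilities in $(0,1)$.

The discount factor is $\beta=1-\alpha$, where $0<\alpha\le\delta\e$ and $\delta>0$ is fixed. Let $V_\phi$ be the discounted reward of a policy $\phi$, and let $V^{\rm obs}$ be the optimal discounted reward when $X(t)$ is visible. Define
\[
\Reg(\phi)=\alpha(V^{\rm obs}-V_\phi),\qquad \Reg^*=\inf_\phi\Reg(\phi).
\]

{\em Notation.} We take $\e$ sufficiently small and put $\ell=\log(1/\e)$. The letter $C$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$, do not depend on $\e$, $\beta$ or the policy. A quantity is $\Theta(f)$ if it lies between $f/C$ and $Cf$. We write $\av{Y}=\alpha\sum_t\beta^t\E Y(t)$ and call $\av{\I{B}}$ the \emph{frequency} of the event $B$. The state $x$ with coordinate $n$ switched is $x^n$.

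\subsection{The observed problem}

Let $Q_af(x)=\sum_nq_n(x_n,\I{a=n})(f(x^n)-f(x))$. The value $\Upsilon$ of the limiting observed problem is the unique solution of
\[
\delta\Upsilon(x)=\max_a\{\eta_{a,x_a}+Q_a\Upsilon(x)\}.
\]
Define the gaps $\Delta_a(x)=\delta\Upsilon(x)-\eta_{a,x_a}-Q_a\Upsilon(x)\ge0$. The following is assumed for every multi-armed problem below.

\begin{assumption}\label{as}
For each $x$ exactly one arm, denoted $b(x)$, has zero gap.
\end{assumption}

\begin{definition}
An arm $n\ne b(x)$ is \emph{watched} at $x$ if $b(x^n)\ne b(x)$, and \emph{idle} at $x$ otherwise.
\end{definition}

Put $R=\av{\Delta_A(X)}$. The frequency of $A\ne b(X)$ is at most $CR$. In the channel model,
\[
\Delta_a(x)=m(x)-\eta_{a,x_a},\qquad m(x)=\max_n\eta_{n,x_n},
\]
and $\Reg=R$. There, Assumption~\ref{as} holds if the $2N$ rewards are distinct, and an arm $n\neq b(x)$ is watched exactly when $\eta_{n,1}>m(x)$. In particular, a watched arm is in state $0$.

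\subsection{Constants of the signal}

Fix an arm and a state $i$. Draw a signal $Z$ from state $i$ and let $L=\Pb(Z\mid 1-i)/\Pb(Z\mid i)$, so that $\E L=1$. Let $\Lambda_k$ be a product of $k$ independent copies of $L$. Define
\begin{gather*}
D=-\E\log L>0,\qquad \sigma=\min\{k\ge1:\Lambda_k<1\},\qquad
M_1=\E\Lambda_\sigma,\qquad M_2=\E\Lambda_\sigma^2,\\
\vartheta=\frac{\E\sigma}{1-M_2},\qquad
\kappa=\frac{(1-M_2)\,\E\sigma}{(1-M_1)^2}.
\end{gather*}
If $\rho_0+\rho_1=1$, then $\log\Lambda_k$ is a multiple of a simple random walk, and $\kappa=(\rho_1-\rho_0)^{-2}$, $\vartheta=\rho_1^2\kappa$.

Let $n$ be watched at $x$. Probing it costs $c=\Delta_n(x)$, and overlooking its change costs $d=\Delta_{b(x)}(x^n)$ per slot. With $r=q_n(x_n,0)$ and the constants of arm $n$ in state $x_n$, set
\begin{equation}\label{eq:theta}
\theta_n(x)=\sqrt{2\vartheta rc/d},\qquad g_n(x)=\sqrt{2\kappa rcd},\qquad
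G(x)=\sum_{n\text{ watched at }x}g_n(x).
\end{equation}

Let $\tilde\E$ refer to signals drawn from state $1-i$, so that $\tilde\E f(L)=\E[Lf(L)]$. Put $J=\inf_{k\ge0}\Lambda_k$ and $j=\tilde\E J$. Define
\begin{gather*}
v(y)=\tilde\E(1-yJ)^+,\qquad H(y)=\int_0^yv(u)\,du,\qquad K(y)=\frac{1-v(y)}{jy},\\
F_0(y)=H(y)-\E H(yL),\qquad F(y)=F_0(y)/F_0(1).
\end{gather*}
The arm and state to which these functions refer will be clear from their arguments.

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item $v$ is $1$-Lipschitz and $1-jy\le v(y)\le\min(1,1/y)$, with equality on the left for $y\le1$.
\item $F_0'(y)=v(y)-\E[Lv(yL)]$ is $\Theta(\min(y,1-y))$ on $[0,1]$ and is zero for $y\ge1$. Hence $F(y)=\Theta(\min(1,y)^2)$ and $1-F(y)=\Theta(((1-y)^+)^2)$.
\item $K=1$ on $(0,1]$. For $y\ge1$, $1/y\le K(y)\le1/(jy)$ and $1-K(y)\ge(1-1/y)/C$.
\item $j=\frac{1-M_1}{1-M_2}$, $F_0(1)=\frac{1-M_1}{2\E\sigma}$ and $H(y)=\frac{F_0(1)}{D}\log^+y+O(1)$.
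\end{enumerate}
\end{lemma}

\subsection{Beliefs}

Given $\Ht$, the states of the arms are independent. Let $p_n=\Pb(X_n=1\mid\Ht)$; this is $1-\pi_n$ in \cite{MMG}. Let
\[
o_n^x=\frac{\Pb(X_n\ne x_n\mid\Ht)}{\Pb(X_n=x_n\mid\Ht)},\qquad o_n=o_n^{X}.
\]
Thus $o_n$ is the odds against the true state, and $\e/C\le o_n\le C/\e$. For every $\Ht$-measurable $Y$,
\begin{equation}\label{eq:com}
\E[o_n\mid\Ht]=1,\qquad \av{\I{X=x}\,o_n^xY}=\av{\I{X=x^n}\,Y}.
\end{equation}
In a slot with $X=x$, the odds $o=o_n^x$ become $T(oL)$ if arm $n$ is sampled and $T(o)$ if it is not. If $q$ and $q'$ are the rates out of $x_n$ and $1-x_n$ under the current action, the increasing map $T$ is
\begin{equation}\label{eq:T}
T(o)=o+\frac{\e(1+o)(q-q'o)}{1-\e q+\e q'o}.
\end{equation}

For a bounded function $\Phi$ of the state and the beliefs,
\begin{equation}\label{eq:tel}
\av{\Phi(t+1)-\Phi(t)}=(\alpha/\beta)(\av\Phi-\E\Phi(0)).
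\end{equation}
By the \emph{drift} of $\Phi$ we mean its expected increment given $\Ht$ and $X(t)$, with the beliefs updated but the state held fixed. A state change has conditional probability $O(\e)$, so \eqref{eq:tel} gives
\begin{equation}\label{eq:drift}
\av{\text{drift of }\Phi}=O(\e\sup|\Phi|).
\end{equation}

The next lemma says that an arm is seldom sampled while the odds against its true state are large. It and Lemma~\ref{lem:H} are proved in the Appendix.

\begin{lemma}\label{lem:count}
Under every policy, for $\e\le\omega\le1$,
\[
\av{\min(1,o_A/\omega)^2}\le C(\e/\omega+\e\ell),\qquad \av{\min(1,o_A)}\le C\e\ell.
\]
The same bounds hold over the sampling slots of a single arm that may be left unsampled.
\end{lemma}

\section{Regret of an Arbitrary Sampling Policy}

A mistake $A\ne b(X)$ can be justified in two ways. The sampled arm may be due for a probe, or another arm may have switched before its own probe was due. We give these explanations weights in $[0,1]$. For $n$ watched at $x$, let $y_n^x=o_n^x/(\theta_n(x)\se)$. Define
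\begin{align*}
F_A&=F(y_A^X)&&\text{if $A$ is watched at $X$},\\
K_n&=K(y_n^{X^n})&&\text{if $n$ is watched at $X^n$ and $A=b(X^n)$},
\end{align*}
and let them be zero otherwise. The unexplained regret is
\[
U=\Delta_A(X)\Big(1-F_A-\sum_nK_n\Big).
\]

Let $\Pi$ be the sum of the products of pairs of distinct weights among $F_A,K_1,\dots,K_N$. Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:FK}
F_A\le C\min(1,o_A/\se)^2,\qquad K_n\le C\se\,o_n\I{A\ne n}.
\end{equation}
Conditional independence, \eqref{eq:com} and Lemma~\ref{lem:count} now give $\av\Pi=O(\e)$.

The sum of the weights is at most $1+\Pi$, because this multilinear inequality holds at the vertices of the cube. Also, if $z$ is one weight and $\Sigma$ is the sum of all of them, then $z(1-z)\le(1-\Sigma)^++\Pi$. A nonzero weight implies $\Delta_A(X)\ge1/C$. Therefore, for each weight $z$,
\begin{equation}\label{eq:U}
\av U=\av{U^+}+O(\e),\qquad \av{z(1-z)}\le C\av{U^+}+C\e.
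\end{equation}

Define the potential
\[
\Psi_x=\sum_{n\text{ watched at }x}\frac{\Delta_n(x)}{F_0(1)}H(y_n^x),
\]
which satisfies $0\le\Psi_x\le C\ell$. The cost of the transients that follow time zero and each state change is
\[
\Xi=\e\Big\langle\sum_kq_k(X_k,\I{A=k})\Psi_{X^k}\Big\rangle+\alpha\,\E\Psi_{X(0)}(0).
\]

\begin{lemma}[Regret identity]\label{lem:id}
Under every policy, $0\le\Xi\le C\e\ell$ and
\[
R=\se\av{G(X)}+\Xi+\av{U^+}+O(\e+\se R).
\]
\end{lemma}
\begin{IEEEproof}
The bounds on $\Xi$ follow from those on $\Psi_x$. For $\e/C\le o\le C/\e$, \eqref{eq:T} gives $T(o)=o+\e q+O(\e o(1+o))$ and $T(o)\ge o/C$. So for $\omega=\theta\se$, Lemma~\ref{lem:H}(1) yields
\[
H(T(o)/\omega)-H(o/\omega)=(\e q/\omega)\,v(o/\omega)+O(\e(1+o)).
\]
By \eqref{eq:theta} and Lemma~\ref{lem:H}(4), $cr/(F_0(1)\theta)=g$ and $gj/\theta=d$. Up to an error $O(\e\sum_n(1+o_n))$, the drift of $\Psi_X$ is therefore
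\[
\begin{cases}
\se G(X)-\sum_{n\text{ watched at }X}\Delta_A(X^n)\,o_nK(y_n^X),&A=b(X),\\
-\Delta_A(X)F_A+O(\se),&A\ne b(X).
\end{cases}
\]
By \eqref{eq:com}, its average is
\[
\se\av G-\Big\langle\Delta_A(X)\Big(F_A+\sum_nK_n\Big)\Big\rangle+O(\e+\se R).
\]

Next we include state changes. Every log-odds moves by $O(1)$ in a slot, and hence so does every $\Psi_x$. Two switches in one slot have probability $O(\e^2)$. Thus state changes add $\e\av{\sum_kq_k(\Psi_{X^k}-\Psi_X)}+O(\e)$ to the average increment. Substituting in \eqref{eq:tel} and using \eqref{eq:U} proves the identity with an additional error $O(\e\av{\Psi_X})$.

To bound that error, note that for $n$ watched at $x$,
\[
\av{\I{X=x,A=b(x)}\,o_n}=\av{\I{X=x^n,A=b(x)}}\le CR.
\]
Use $H(y)\le y$ when $A=b(X)$, and $\Psi_X\le C\ell$ otherwise. This gives
\begin{equation}\label{eq:Psi}
\av{\Psi_X}\le CR/\se,
\end{equation}
which completes the proof.
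\end{IEEEproof}

Knowledge of an idle arm has to be paid for in unexplained regret.

\begin{lemma}\label{lem:idle}
There is $\zeta_0>0$ such that, for $n$ idle at $x$ and $0<\zeta\le\zeta_0$,
\[
\av{\I{X=x}\log^+(\zeta/o_n)}\le C+C\zeta\av{U^+}/\e,
\]
with $C$ independent of $\zeta$.
\end{lemma}
\begin{IEEEproof}
Choose $\zeta_0<1$ so that $T(u)\ge u+\e/C$ for $u\le\zeta_0$. Let $\varphi(o)=\int_0^o\log^+(\zeta/u)\,du$. Since $0\le\varphi\le\zeta$ and $|\varphi''(o)|\le1/o$, we have $\varphi(o)-\E\varphi(oL)\le C\min(o,\zeta)$. For $u\ge\e/C$ we also have
\[
\varphi(T(u))-\varphi(u)\ge(\e/C)\log^+(\zeta/u)-C\e.
\]
Applying \eqref{eq:drift} to $\I{X=x}\varphi(o_n)$ gives
\[
\e\av{\I{X=x}\log^+(\zeta/o_n)}\le C\e+C\av{\I{X=x,A=n}\min(o_n,\zeta)}.
\]
On the event in the last term, $F_A=0$ and so $1\le CU^++\sum_kK_k$. By \eqref{eq:FK} and conditional independence, that term is at most $C\zeta\av{U^+}+C\se\av{\min(1,o_A)}$. Now apply Lemma~\ref{lem:count}.
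\end{IEEEproof}

\section{Second-Order Regret of the Restless Multi-armed Bandit with Hidden States}

In this section $\alpha=\delta\e$. Let $Y(s)$ be the continuous-time chain that starts at $X(0)$ and uses the generator $Q_{b(x)}$ in state $x$. Define
\[
\bar G=\delta\int_0^\infty e^{-\delta s}\,\E G(Y(s))\,ds.
\]

\begin{theorem}[Three orders for the second term]\label{thm:tri}
Let $\alpha=\delta\e$, let Assumption~\ref{as} hold, and suppose that $b$ is not constant. Then $\bar G>0$, and $\Reg^*-\bar G\se$ is
\begin{enumerate}
\item[(a)] $\Theta(\e^{2/3})$ if, for some $x$, there are arms $n$ and $k$ idle at $x$ such that $k$ is watched at $x^n$;
\item[(b)] $\Theta(\e^{3/4})$ if (a) fails but, for some $x$, there are $n$ idle at $x$ and $k$ watched at $x$ with $\theta_k(x^n)\ne\theta_k(x)$;
\item[(c)] $\Theta(\e\log(1/\e))$ otherwise.
\end{enumerate}
All three cases occur. The channel model is always in case (c).
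\end{theorem}

\begin{remark}\label{rem:cell}
If (a) fails, switching an idle arm preserves $b$, the set of idle arms and the set of watched arms. The same is then true of switching any set of idle arms. In case (c), these switches also preserve the thresholds $\theta_k$.
\end{remark}

\begin{IEEEproof}
\emph{Reduction.} For a fixed function $f$ on $\{0,1\}^N$, \eqref{eq:tel} gives
\[
\av{\delta f(X)-Q_Af(X)}=\delta\,\E f(X(0))+O(\e).
\]
This holds even for policies that see the state. Taking $f=\Upsilon$ gives $\alpha V_\phi=\delta\E\Upsilon(X(0))-R+O(\e)$, and hence $\Reg=R+O(\e)$. Taking the solution of $\delta f(x)-Q_{b(x)}f(x)=G(x)$ gives $\av G=\bar G+O(\e+R)$. By Lemma~\ref{lem:id},
\begin{equation}\label{eq:red}
R=\bar G\se+\Xi+\av{U^+}+O(\e+\se R).
\end{equation}

Suppose that no arm is ever watched. Then $b(x')=b(x)$ whenever $x'$ agrees with $x$ in coordinate $b(x)$. If $b(x)\ne b(x'')$, a state that agrees with $x$ in coordinate $b(x)$ and with $x''$ in coordinate $b(x'')$ gives a contradiction. Hence some arm is watched at some state. Every state has positive initial probability. It follows that $\bar G>0$, that $\Xi\ge\alpha\E\Psi_{X(0)}(0)\ge\e\ell/C$, and that every state has frequency at least $1/C$.

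\emph{Upper bounds.} Let $\omega$ be $\e^{1/3}$, $\e^{1/4}$ or $2$ in case (a), (b) or (c), respectively. Let $\hat x$ be a most likely state given $\Ht$, and put $\hat o_n=o_n^{\hat x}\le\min(1,o_n)$. Say that arm $n$ raises an \emph{alarm} if $\hat o_n$ is at least
\[
\begin{cases}
\theta_n(\hat x)\se&\text{for $n$ watched at $\hat x$},\\
\se&\text{for $n=b(\hat x)$},\\
\omega&\text{for $n$ idle at $\hat x$}.
\end{cases}
\]
The policy samples the alarmed arm with the largest $\hat o_n$. If there is no alarm, it samples $b(\hat x)$. Call arm $n$ \emph{wrong} if $X_n\ne\hat x_n$. This has conditional probability at most $\hat o_n$.

By Lemma~\ref{lem:count}, $\av{\hat o_A}=O(\e\ell)$, alarms have frequency $O(\se)$, and slots with $\hat o_A\ge\omega$ have frequency $O(\e/\omega+\e\ell)$. In all other slots every $\hat o_n$ is below $\omega$. We bound $U^+$ in those slots.

Suppose there is an alarm. Then $U\le0$ if no arm is wrong. A watched arm or $b(\hat x)$ is wrong with probability $O(\hat o_A)$. An idle arm is wrong with probability $O(\omega)$, and in case (c) errors confined to idle arms leave $U\le0$. So alarm slots contribute $O(\e\ell+\omega\se)$ in cases (a) and (b), and $O(\e\ell)$ in case (c).

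Suppose there is no alarm. Arm $A=b(\hat x)$ is wrong with probability at most $\hat o_A$; assume that it is right. If at most one arm $n$ is wrong, then $\Delta_A(X)=0$ or $K_n=1$, and so $U\le0$. By this and Remark~\ref{rem:cell}, $U>0$ requires:
\begin{itemize}
\item in case (a), two wrong arms, which has probability $O(\omega^2)$;
\item in case (b), two wrong arms of which one is watched, which has probability $O(\omega\se)$;
\item in case (c), two wrong watched arms, which has probability $O(\e)$.
\end{itemize}
Thus $\av{U^+}$ is $O(\e^{2/3})$, $O(\e^{3/4})$ or $O(\e\ell)$, respectively. The upper bounds follow from \eqref{eq:red}.

\emph{Lower bounds.} It suffices to consider policies with $R\le(\bar G+1)\se$. Case (c) follows from \eqref{eq:red} and $\Xi\ge\e\ell/C$. In the other two cases we must prove $\av{U^+}\ge\e/(C\omega)$. We may assume $\av{U^+}\le\e/\omega$. Lemma~\ref{lem:idle} then gives, for $n$ idle at $x$,
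\begin{equation}\label{eq:ign}
\av{\I{X=x}\log^+(\omega/o_n)}\le C.
\end{equation}

\emph{Case (a).} For a small constant $\zeta>0$, consider the $\Ht$-measurable event
\[
B=\big\{A=b(x),\ o_n^x\ge\zeta\omega,\ o_k^x\ge\zeta\omega,\
o_A^x\le\e^{2/3},\ \max_io_i^x\le\e^{-1/4}\big\}.
\]
On $X=x$, the first, fourth and fifth conditions fail with frequency $o(1)$, by the bound on $R$, Lemma~\ref{lem:count} and \eqref{eq:com}. By \eqref{eq:ign}, the other two fail with frequency at most $C/\log(1/\zeta)$. So we can fix $\zeta$ such that $B\cap\{X=x\}$ has frequency at least $1/C$.

Applying \eqref{eq:com} in coordinates $n$ and $k$ shows that $B\cap\{X=(x^n)^k\}$ has frequency at least $\omega^2/C$. On this event $A\ne b(X)$, and all the weights are $o(1)$ by \eqref{eq:FK}. Hence $\av{U^+}\ge\e^{2/3}/C$.

\emph{Case (b).} After exchanging $x$ and $x^n$ if necessary, fix constants
\[
\theta_k(x)<s_1<s_2<s_3<\theta_k(x^n).
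\]
Let $y=o_k^x/\se$ and $\psi=\min(1,o_n^x/\omega)$. By \eqref{eq:ign} and the bound on $R$,
\begin{equation}\label{eq:psi}
\av{\I{X=x,A=b(x)}\psi}\ge1/C.
\end{equation}
Choose a Lipschitz function $\varphi\ge0$ that equals the identity on $[0,s_2]$ and vanishes on $[s_3,\infty)$. We apply \eqref{eq:drift} to $\I{X=x}\psi\varphi(y)$.

The map $T$ never lowers $\psi$. Sampling $n$ lowers its mean by at most $C\psi^2$, and by Lemma~\ref{lem:count} these losses average to $O(\e^{3/4})$. The drift of $\varphi(y)$ is at least
\[
\begin{cases}
\se/C,&A\ne k,\ y\le s_1,\\
-C\se,&A\ne k,\ y>s_1,\\
-C\se-Cy^2\I{y<s_3},&A=k.
\end{cases}
\]
Slots with $A\ne b(X)$ have frequency $O(\se)$. So \eqref{eq:drift} and \eqref{eq:psi} force at least one of
\[
\av{\I{X=x,A=b(x),y>s_1}}\ge1/C,\qquad
\av{\I{X=x,A=k,y<s_3}\psi y^2}\ge\se/C.
\]

If the first holds, \eqref{eq:com} gives $\av{\I{X=x^k,A=b(x),y>s_1}/y}\ge\se/C$. On this event $K_k(1-K_k)\ge1/(Cy)$ by Lemma~\ref{lem:H}(3).

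If the second holds, \eqref{eq:com} and $\omega\psi\le o_n^x$ give $\av{\I{X=x^n,A=k,y<s_3}y^2}\ge\omega\se/C$. On this event $F_A(1-F_A)\ge y^2/C$ by Lemma~\ref{lem:H}(2).

Either way, \eqref{eq:U} gives $\av{U^+}\ge\e^{3/4}/C$.

Finally, in the channel model, switching an idle arm does not change $m(x)$. It therefore changes neither the watched arms nor their thresholds, which is case (c). The examples below supply the other two cases.
\end{IEEEproof}

\subsection{Examples}

Take $\delta=1$ and four arms with rewards $(\eta_{n,0},\eta_{n,1})$ equal to $(0,\eta)$, $(1,6)$, $(2,4)$ and $(3,5)$, where $\eta\ge6$. All rates are $1$, except that $q_1(1,1)=1+\tau$. Thus sampling wears out arm $1$. Put
\[
E(x_3,x_4)=\Upsilon(1,1,x_3,x_4)-\Upsilon(0,1,x_3,x_4).
\]
At $\tau=0$,
\[
E(x_3,x_4)=\int_0^\infty e^{-3s}\,\E\big[\eta-\max_{n\ge2}\eta_{n,Y_n(s)}\big]\,ds,
\]
where $(Y_2,Y_3,Y_4)$ starts at $(1,x_3,x_4)$. This is positive and strictly decreasing in each of $x_3$ and $x_4$. Also, $\Upsilon$ is continuous in $(\eta,\tau)$. At $x=(1,1,x_3,x_4)$,
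\[
\Delta_2(x)-\Delta_1(x)=\eta-6-\tau E(x_3,x_4).
\]

For case (a), evaluate $E$ at $(\eta,\tau)=(6,0)$ and choose $e_0$ with $E(1,1)<e_0<\min\{E(1,0),E(0,1)\}$. Let $\eta=6+\tau e_0$ with $\tau>0$ small. Assumption~\ref{as} holds. Among the states $(1,1,x_3,x_4)$, arm $1$ is best if $x_3=x_4=1$, and arm $2$ is best otherwise. So (a) holds at $x=(1,1,0,0)$.

For case (b), let $\eta=7$ with $\tau>0$ small. Then $b$ is the same as at $\tau=0$, so (a) fails. At $(0,1,x_3,x_4)$, arm $3$ is idle and arm $1$ is watched, with $c=6$ and $d=1-\tau E(x_3,x_4)$. Hence $\theta_1$ depends on $x_3$.

\section{Explicit Approximation of the Whittle Index for Slow Channels}

Consider one arm of the channel model. Drop its subscript and write $r=q(0)$. A subsidy $m$ is paid in each slot in which the arm is not sampled. Let $W(p)$ be \emph{any} subsidy at which both actions are optimal at belief $p$. The index defined in \cite{MMG} is the smallest such subsidy, and our results hold for every choice.

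With $\vartheta$ the constant of state $0$, define
\begin{equation}\label{eq:What}
\theta(m)=\sqrt{2\vartheta r\,\frac{m-\eta_0}{\eta_1-m}},\qquad
\hat W(p)=\eta_0+(\eta_1-\eta_0)\frac{p^2}{p^2+2\vartheta r\e}.
\end{equation}
Thus $\hat W(p)=m$ exactly when $p=\theta(m)\se$.

\begin{definition}\label{def:adm}
An index $I:[0,1]\to[\eta_0,\eta_1]$, which may depend on $\e$ and $\beta$, is \emph{admissible} if
\begin{enumerate}
\item $p(\eta_1-I(p))\le C\se$ and $I(p)-\eta_0\le C(p^2/\e+\se)$ for all $p$;
\item $I(p)-\hat W(p)=O(\e^{1/4})$ uniformly for $p/\se$ in any fixed compact subset of $(0,\infty)$.
\end{enumerate}
\end{definition}

Clearly $\hat W$ is admissible. The following is proved in the Appendix.

\begin{theorem}[Index of a slow channel]\label{thm:index}
For an arm of the channel model, uniformly in $0<1-\beta\le\delta\e$:
\begin{enumerate}
\item For $m$ in a fixed compact subset of $(\eta_0,\eta_1)$, sampling is strictly optimal when $p>\theta(m)\se+C\e^{3/4}$. Not sampling is strictly optimal when $p<\theta(m)\se-C\e^{3/4}$.
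\item $W$ is admissible. In particular, $\sup_p|W(p)-\hat W(p)|\to0$ as $\e\to0$.
\end{enumerate}
\end{theorem}

Part 1 is an approximate threshold property of the kind introduced in \cite{MMG}, now for discount factors close to one.

Write $z=p/((1-p)\se)$. If $I$ is admissible and $m$ lies in a fixed compact subset of $(\eta_0,\eta_1)$, then
\begin{equation}\label{eq:inv}
I(p)\ge m\ \Rightarrow\ z\ge\theta(m)-C\e^{1/4},\qquad
I(p)\le m\ \Rightarrow\ z\le\theta(m)+C\e^{1/4}.
\end{equation}
Indeed, the first property in Definition~\ref{def:adm} handles small and large values of $p/\se$, and the second handles the rest.

\section{Performance of the Whittle Index Policy}

Consider the channel model with distinct rewards. Let $D_n$ be the constant $D$ of arm $n$ in state $0$, and define
\[
w_n(x)=\frac{\Delta_n(x)}{D_n}\,\I{n\text{ watched at }x},\qquad
\chi_n(x)=\begin{cases}
3/2,&n=b(x)\text{ and }x_n=1,\\
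1/2,&n\text{ idle at }x,\\
0,&\text{otherwise}.
\end{cases}
\]
The law of $X(t)$ does not depend on the policy, and so neither does
\[
R_0=\se\av{G(X)}+\e\ell\Big\langle\sum_{k,n}q_k(X_k)\chi_n(X)w_n(X^k)\Big\rangle
+\frac{\alpha\ell}{2}\sum_n\E w_n(X(0)).
\]
For a stationary start, the averages are expectations under the stationary product law.

\begin{theorem}[Second-order optimality]\label{thm:whittle}
In the channel model with $2N$ distinct rewards, uniformly in $0<1-\beta\le\delta\e$,
\[
\Reg^*=R_0+O(\e).
\]
If each arm has an admissible index, a policy that always samples an arm of largest index has regret $\Reg^*+O(\e)$. This applies to the Whittle index and to the index $\hat W$ of \eqref{eq:What}.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the transient cost.} Consider any policy with $R=O(\se)$. Put $z_n=p_n/((1-p_n)\se)$ and $h_n=\log^+z_n$. By Lemma~\ref{lem:H}(4), $\Psi_x=\sum_nw_n(x)h_n+O(1)$. Also $h_n(0)=\ell/2+O(1)$. We claim that for all $x$, $n$ and $\zeta\le\zeta_0$,
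\begin{equation}\label{eq:h}
\av{\I{X=x}\,|h_n-\chi_n(x)\ell|}\le C+\log(1/\zeta)+C\zeta\av{U^+}/\e.
\end{equation}
There are four cases.
\begin{itemize}
\item If $n$ is watched at $x$, use \eqref{eq:Psi}.
\item If $n$ is idle at $x$, then $|h_n-\ell/2|\le|\log o_n|\le o_n+\log(1/\zeta)+\log^+(\zeta/o_n)$. Use \eqref{eq:com} and Lemma~\ref{lem:idle}.
\item If $n=b(x)$ and $x_n=0$, then $h_n\le C\ell$, and $h_n=0$ unless $o_n>\se$. On $X=x$ the latter event has frequency $O(\se)$, by Lemma~\ref{lem:count} and the bound on $R$.
\item If $n=b(x)$ and $x_n=1$, let $\Phi=\I{X=x}(o_n/\e)^{1/8}\le C\e^{-1/4}$. Since $\E L^{1/8}<1$, its drift is at most $C-\Phi/C$ when $A=n$. The other slots with $X=x$ have frequency $O(\se)$. So \eqref{eq:drift} gives $\av\Phi\le C$. On $X=x$ we have $|h_n-3\ell/2|\le|\log(o_n/\e)|\le C(1+\Phi)$.
\end{itemize}
Insert \eqref{eq:h} into the definition of $\Xi$, with $\zeta$ a sufficiently small constant. Then $\Xi$ differs from the sum of the last two terms of $R_0$ by at most $C\e+\frac12\av{U^+}$. Lemma~\ref{lem:id} gives
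\begin{equation}\label{eq:sand}
\tfrac12\av{U^+}-C\e\le R-R_0\le\tfrac32\av{U^+}+C\e.
\end{equation}
Since $R_0=O(\se)$, every policy satisfies $R\ge R_0-C\e$.

\emph{Step 2: the unexplained regret of an index policy.} Let $I_n$ be the current index of arm $n$, and let $\xi_n=\eta_{n,X_n}$. Define the estimation errors
\[
u_n=(\xi_n-I_n)^+,\qquad \bar u=(I_A-\xi_A)^+.
\]
Admissibility gives $\E[u_n\mid\Ht]\le C\se$ and $\bar u\le C\min(1,o_A/\se)^2+C\se$. Hence $\av{\bar u}\le C\se$. By conditional independence,
\[
P=\bar u\sum_{n\ne A}u_n+\sum_{n<k}u_nu_k\qquad\text{satisfies}\qquad\av P=O(\e).
\]
Let $2\gamma$ be the smallest difference between two of the $2N$ rewards. Consider a slot with $A\ne b=b(X)$. There are three possibilities.

(i) $u_b\le\gamma$. Then $\eta_{A,1}\ge I_A\ge I_b\ge\xi_b-\gamma$. Hence $\eta_{A,1}>\xi_b$ and $A$ is watched at $X$. Apply \eqref{eq:inv} with $m=\xi_b-u_b$ to get $y_A^X\ge1-C(u_b+\e^{1/4})$. Since $\bar u\ge\gamma$, Lemma~\ref{lem:H}(2) gives
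\[
U^+\le C(u_b^2+\se)\le C(P+\se).
\]

(ii) $u_b>\gamma$, and either $\bar u>\gamma$ or some arm $k\ne b$ has $\xi_k>\xi_A$. If $\bar u\le\gamma$, then $I_k\le\xi_A+\gamma$ and so $u_k\ge\gamma$. In both situations $P\ge\gamma^2$, and thus $U^+\le CP$.

(iii) $u_b>\gamma$, $\bar u\le\gamma$, and $A$ has the second largest current reward. Then $X_b=1$. Also $\eta_{b,0}\le I_b\le\xi_A+\gamma$, so $\eta_{b,0}<\xi_A$. Therefore $A=b(X^b)$ and $b$ is watched at $X^b$. With $\theta=\theta_b(X^b)$, \eqref{eq:inv} gives $z_b\le\theta+C(\bar u+\e^{1/4})$. By Lemma~\ref{lem:H}(3), $U^+\le C(z_b-\theta)^+$. Separating $\bar u\ge\e^{1/4}$ from $\bar u<\e^{1/4}$, we obtain, for a constant $C'$,
\[
U^+\le CP+C\e^{1/4}\,\I{X_b=1,\ A\ne b,\ \theta<z_b\le\theta+C'\e^{1/4}}.
\]

To bound the last term, fix an arm $n$ and one of its finitely many thresholds $\theta$. Let
\[
\Phi=\min\{(z_n-\theta)^+,\,2C'\e^{1/4}\}.
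\]
The transition step never lowers $\Phi$. It raises $\Phi$ by at least $\se/C$ in the window $\theta<z_n\le\theta+C'\e^{1/4}$. A signal can lower $\Phi$ only if $\theta<z_n\le C$, and such samples have frequency $O(\se)$ by Lemma~\ref{lem:count}. By \eqref{eq:drift}, unsampled slots in the window have frequency $O(\e^{1/4})$. In those slots $p_n=O(\se)$. So the last term has average $O(\e^{1/4}\e^{1/4}\se)=O(\e)$.

Altogether $\av{U^+}\le C(\e+\se R)$. Lemma~\ref{lem:id} now gives $R=O(\se)$, so $\av{U^+}=O(\e)$. Finally, \eqref{eq:sand} gives $R\le R_0+C\e$.
\end{IEEEproof}

\begin{remark}
Take two arms with $\eta_{n,i}=\rho_{n,i}$ equal to $(0.1,0.9)$ and $(0.3,0.7)$, all rates equal to $1$, and a stationary start. Both the optimal policy and Whittle's policy have regret
\[
\frac{\sqrt{6\e}}{8}+\frac{(3\e+\alpha)\log(1/\e)}{8\log9}+O(\e).
\]
\end{remark}

\subsection{Action-dependent transitions}

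\begin{theorem}\label{thm:fail}
There is a three-armed instance with $\alpha=\e$, in which only one rate depends on the action, such that $\Reg^*=O(\se)$ while the regret of Whittle's policy stays bounded away from zero.
\end{theorem}
\begin{IEEEproof}
Fix any signal laws allowed by the model. Take rewards $(1,100)$, $(1/2,3/5)$ and $(0,200)$. All rates are $1$, except that $q_3(0,0)=q_3(0,1)=2000$ and $q_1(0,1)=\zeta$. Choose $0<\zeta\le1/400$ so that $\E\log(L+400\zeta)<0$ for arm $1$ in state $0$.

Always sampling arm $3$ shows that $200\cdot\frac{2000}{2002}\le\Upsilon\le200$. The action therefore changes $Q_a\Upsilon$ by less than $1/5$, and $b(x)$ is the unique arm with the largest current reward. In particular, $b(x)=1$ when $x_1=x_3=0$. Theorem~\ref{thm:tri} gives $\Reg^*=O(\se)$.

Consider arm $1$ alone, with subsidy $m\ge1/2$ and belief $p\le\e/400$. We claim that sampling is not optimal. This is clear if $m>100$. Otherwise each policy has a value that is affine in $p$ and lies in $[0,100/\e]$, so the optimal value $V$ is $(100/\e)$-Lipschitz. After sampling, the next belief $p'$ satisfies $\E|p'-p|\le2p+\e\zeta$. If sampling were optimal, the Bellman equation would give
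\[
\e V(p)\le1+100p+(100/\e)(2p+\e\zeta)\le2.
\]
But resting for $\lceil1/\e\rceil$ slots and then always sampling gives $\e V(p)\ge25e^{-1}(1-e^{-2})-o(1)>2$. This proves the claim.

Thus the index of arm $1$ is below $1/2$ at these beliefs, while the index of arm $2$ is always at least $1/2$. Whittle's policy samples arm $1$ only if $p_1>\e/400$.

Let $B=\{X_1=X_3=0\}$ and $\Phi=\I B\log o_1$. On $B$, the drift of $\Phi$ is at most $\E\log(L+400\zeta)+O(\e)\le-1/C$ when $A=1$, and at most $C$ otherwise. The frequency of $B$ is at least $1/C$. By \eqref{eq:drift}, so is the frequency of $B\cap\{A\ne1\}$. Hence $\Reg=R+O(\e)\ge1/C$.
\end{IEEEproof}

\section{Concluding Remarks}

For slow channels with distinct rewards, the right moment to probe an arm depends on the other arms only through the best current reward. Comparing indices supplies this number, and Whittle's policy is optimal up to $O(\e)$. When sampling affects the transitions, the best action and the probing thresholds can also depend on idle arms. Tracking those arms costs order $\e^{2/3}$ or $\e^{3/4}$.

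We have not found the coefficients of these two terms, nor shown that the gap $O(\e)$ in Theorem~\ref{thm:whittle} is sharp. Our multi-armed results exclude ties for the best arm, and hence identical arms. The constants depend on $N$, the gaps and the signal laws. The policy in Theorem~\ref{thm:tri} needs the solution of a $2^N$-state observed problem, whereas \eqref{eq:What} is computed arm by arm. The exact threshold conjecture of \cite{MMG} is neither used nor addressed here.

\begin{thebibliography}{99}
\bibitem{MMG} R.~Meshram, D.~Manjunath, and A.~Gopalan, ``On the Whittle index for restless multi-armed hidden Markov bandits,'' arXiv:1603.04739, 2016.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{WW} R.~R. Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, pp.~637--648, 1990.
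\bibitem{Ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos, ``Regret bounds for restless Markov bandits,'' arXiv:1209.2693, 2012.
\bibitem{LZ} K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~11, 2010.
\bibitem{GMS} S.~Guha, K.~Munagala, and P.~Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol.~58, no.~1, 2010.
\bibitem{LWZ} K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.
\bibitem{NM} J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.
\bibitem{GM} A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for switching bandit problems,'' in \emph{Proc. ALT}, 2011.
\bibitem{SU} A.~Slivkins and E.~Upfal, ``Adapting to a changing environment: The Brownian restless bandits,'' in \emph{Proc. COLT}, 2008.
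\bibitem{LR} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.
\bibitem{KZ} R.~Khasminskii and O.~Zeitouni, ``Asymptotic filtering for finite state Markov chains,'' \emph{Stochastic Process. Appl.}, vol.~63, pp.~1--10, 1996.
\bibitem{BV} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest change detection with on-off observation control,'' arXiv:1105.1361, 2011.
\bibitem{DS} R.~C. Dalang and A.~N. Shiryaev, ``A quickest detection problem with an observation cost,'' \emph{Ann. Appl. Probab.}, vol.~25, pp.~1475--1512, 2015.
\bibitem{DLT} D.~A. Darling, T.~Liggett, and H.~M. Taylor, ``Optimal stopping for partial sums,'' \emph{Ann. Math. Statist.}, vol.~43, pp.~1363--1368, 1972.
\bibitem{Mordecki} E.~Mordecki, ``Optimal stopping and perpetual options for L\'evy processes,'' \emph{Finance Stoch.}, vol.~6, pp.~473--493, 2002.
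\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:H}}

Under $\tilde\E$, the walk $\log\Lambda_k$ has positive drift. Hence $0<J\le1$ and $\tilde\Pb(J=1)>0$. Also $1/\Lambda_k$ is a martingale under $\tilde\E$, so the maximal inequality gives $\tilde\Pb(J<1/y)\le1/y$. Part 1 follows. Part 3 follows from
\[
K(y)=\frac{\tilde\E\min(1,yJ)}{jy},\qquad 1-K(y)=\frac{\tilde\E(yJ-1)^+}{jy}.
\]

With $L$ and $J$ independent, $\min(1,LJ)$ has the law of $J$. Therefore
\[
F_0'(y)=\tilde\E\big[(1-y\min(1,LJ))^+-(1-yLJ)^+\big]
=\tilde\E\min\{(1-y)^+,\,y(LJ-1)^+\}.
\]
The variable $LJ$ is bounded and exceeds $1$ with positive probability. This proves part 2.

By part 2, both $\Lambda_kv(\Lambda_k)$ and $H(\Lambda_k)+kF_0(1)$ are martingales under $\E$ up to time $\sigma$. They have bounded increments, and $\sigma$ has an exponential tail. Optional stopping gives
\[
1-j=M_1-jM_2,\qquad F_0(1)\,\E\sigma=(1-M_1)-j(1-M_2)/2.
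\]
These yield the first two formulas of part 4. For $y\ge1$, stop instead at the first time $\sigma_y$ at which $y\Lambda_k<1$. Then $H(y)=F_0(1)\E\sigma_y+O(1)$, and Wald's identity gives $D\,\E\sigma_y=\log y+O(1)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:count}}

Let $\Phi=\log(1+o_n/\omega)\le C\ell$ and $w=o_n/(\omega+o_n)$. A signal from arm $n$ changes the mean of $\Phi$ by $\E\log(1+w(L-1))\le-w^2/C$. Since $T(o)\le o+C\e(1+o)$, the transition step raises $\Phi$ by at most $C\e/\omega$. Applying \eqref{eq:drift} and summing over $n$ gives the first bound.

For the second, use $\min(1,o)\le2\e+2\sum_\omega\omega\I{o\ge\omega}$, where the sum is over the $O(\ell)$ powers of $1/2$ in $[\e,1]$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:index}}

If $m<\eta_0$, sampling is strictly optimal at every belief. If $m>\eta_1$, not sampling is. By continuity, $W(p)$ exists and lies in $[\eta_0,\eta_1]$.

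Fix $m$ in this interval, and put $c=m-\eta_0$ and $d=\eta_1-m$. Call a belief \emph{active} if sampling is optimal there, and \emph{passive} if not sampling is. A belief may be both. Let $s=q(1)$ and $\Gamma p=\e r+(1-\e r-\e s)p$, and let $p^+$ be the posterior after a signal.

The observed value minus the hidden value is a continuous concave function $\mathcal R\ge0$ with
\[
\mathcal R(p)=\min\{dp+\beta\mathcal R(\Gamma p),\ c(1-p)+\beta\,\E\mathcal R(\Gamma p^+)\}.
\]
Let $l$ be the affine function that agrees with $\mathcal R$ at $0$ and $1$. Put $S=\mathcal R-l\ge0$ and $a(p)=l(p)-\beta l(\Gamma p)$. Then
\begin{equation}\label{eq:S}
S(p)+a(p)=\min\{dp+\beta S(\Gamma p),\ c(1-p)+\beta\,\E S(\Gamma p^+)\}.
\end{equation}
In particular, $a(0)=\beta S(\Gamma0)$ and $a(1)=\beta S(\Gamma1)$.

\emph{Step 1: bounds for all subsidies.} Let $\varpi=\sqrt{cd\e}+\e\ell$. Start at $\bar p=r/(r+s)$ and sample exactly when $p\ge\omega$. By Lemma~\ref{lem:count},
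\[
\alpha\mathcal R(\bar p)\le d\omega+Cc(\e/\omega+\e\ell).
\]
Take $\omega=\sqrt{c\e/d}$, truncated to $[\e,1/2]$. This gives $a(\bar p)=\alpha l(\bar p)\le C\varpi$. Since $a$ is affine and nonnegative, $a\le C\varpi$ on $[0,1]$.

Hence $S(\Gamma0)$ and $S(\Gamma1)$ are at most $C\varpi$. By concavity, $S$ is $(C\varpi/\e)$-Lipschitz on $[\Gamma0,\Gamma1]$, and for all $p$,
\begin{equation}\label{eq:Sb}
S(p)\le C\varpi\big(1+\min(p,1-p)/\e\big),\qquad |S(\Gamma p)-S(p)|\le C\varpi.
\end{equation}
Using \eqref{eq:S} and $\E|p^+-p|\le2p$, we obtain
\begin{equation}\label{eq:crude}
p\text{ passive}\ \Rightarrow\ dp\le C\varpi,\qquad
p\text{ active}\ \Rightarrow\ c\le Cp\varpi/\e.
\end{equation}

Both conclusions hold when $m=W(p)$. The first gives $dp\le C\se$. The second gives $c\le C(p^2/\e+p\ell)\le C(p^2/\e+\se)$. These are the first admissibility property.

If $p/\se$ lies in a compact subset of $(0,\infty)$, the two conclusions also give $c+d\le C(\sqrt{cd}+\se\ell)$. Then $W(p)$ lies in a compact subset of $(\eta_0,\eta_1)$. So the second admissibility property follows from part 1 of the theorem, which we now prove.

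\emph{Step 2: rescaling.} From now on $c,d\ge1/C$. Use the coordinate $z=p/((1-p)\se)$ and put $f(z)=S(p)/(1-p)$. This perspective transform is concave and nonnegative on $[0,\infty)$, and hence nondecreasing. By \eqref{eq:Sb},
\[
f(z)\le C(\se+z),\qquad f(z)\le C(\e^{-1/2}+\e z).
\]
In particular, $f$ is $C$-Lipschitz on $[r\se/2,\infty)$.

Let $z_1$ be the smallest active point and $z_2$ the largest passive point. By \eqref{eq:crude}, $1/C\le z_1\le z_2\le C$. Define
\[
\hat\theta=\frac{j\,a(0)}{d\se}\le C,\qquad
B(z)=\frac{d}{rj}(\hat\theta-jz),\qquad \tau=\e^{1/4}.
\]
On any fixed bounded range of $z$, the first branch of \eqref{eq:S} reads
\begin{equation}\label{eq:pass}
f(z+r\se)-f(z)\ge r\se B(z)-O(\e),
\end{equation}
with equality up to $O(\e)$ at passive points. By concavity and monotonicity, for bounded $z$,
\begin{equation}\label{eq:fd}
f((1+\tau)z)-f(z)\ge\tau zB(z)-O(\tau^2),
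\end{equation}
again with equality up to $O(\tau^2)$ at passive points.

The second branch of \eqref{eq:S}, together with \eqref{eq:Sb}, gives for all $z$
\[
f(z)\le c+\E f(zL)+O(\se+\e z),
\]
with equality up to this error at active points. Let $z$ be bounded. Let $\varsigma$ be a stopping time with a uniform exponential tail and with $\Lambda_\varsigma$ bounded. Iterate the last inequality up to time $\min(\varsigma,k)$, where $k=\lceil\e^{-1/2}\rceil$. Since $\E\Lambda_i=1$, the errors sum to $O(\se\,\E\varsigma+\e k)$. The truncation costs $O(\e^{-1/2}\Pb(\varsigma>k)+\e)$. Hence
\begin{equation}\label{eq:act}
f(z)\le c\,\E\varsigma+\E f(z\Lambda_\varsigma)+O(\tau^2),
\end{equation}
with equality up to $O(\tau^2)$ if $z\Lambda_i$ is active for all $i<\varsigma$.

\emph{Step 3: $z_2\le\hat\theta+C\tau$.} Use \eqref{eq:act} with $\varsigma=\sigma$, as an equality at $(1+\tau)z_2$ and as an inequality at $z_2$. Subtracting and applying \eqref{eq:fd} gives
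\[
B(z_2)\ge\E[\Lambda_\sigma B(z_2\Lambda_\sigma)]-C\tau.
\]
That is, $(1-M_1)\hat\theta\ge j(1-M_2)z_2-C\tau$. Now use Lemma~\ref{lem:H}(4).

\emph{Step 4: $z_1\ge\hat\theta-C\tau$.} We may assume $y=z_1/\hat\theta<1$. Let $\varsigma$ be the first $i\ge1$ at which $z_1\Lambda_i$ is passive. Then $\varsigma\le\sigma$ and $\Lambda_\varsigma\le z_2/z_1$. Use \eqref{eq:act} as an equality at $z_1$ and as an inequality at $(1+\tau)z_1$. With \eqref{eq:fd}, this gives
\[
B(z_1)\le\E[\Lambda_\varsigma B(z_1\Lambda_\varsigma)]+C\tau.
\]
By Lemma~\ref{lem:H}(2), $\Lambda_iv(y\Lambda_i)$ is a nonnegative supermartingale. Lemma~\ref{lem:H}(1) and $\varsigma\ge1$ therefore give
\[
v(y)-C\tau\le\E[\Lambda_\varsigma v(y\Lambda_\varsigma)]\le\E[Lv(yL)]=v(y)-F_0'(y).
\]
Since $y\ge1/C$, it follows that $1-y\le C\tau$.

\emph{Step 5: $\hat\theta=\theta(m)+O(\tau)$.} We now know that $z_1$ and $z_2$ are both $\hat\theta+O(\tau)$. All points below $z_1$ are passive. Summing the equality in \eqref{eq:pass} gives $f(z_1)-f(z)=\int_z^{z_1}B(u)\,du+O(\tau^2)$ for $z\le z_1$. Combine this with the equality at $(1+\tau)z_2$ used in Step 3 and the Lipschitz bound on $f$:
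\[
c\,\E\sigma=\E\int_{\hat\theta\Lambda_\sigma}^{\hat\theta}B(u)\,du+O(\tau)
=\frac{d\,\hat\theta^2(1-M_2)}{2r}+O(\tau).
\]
Hence $\hat\theta^2=\theta(m)^2+O(\tau)$, and so $z_1$ and $z_2$ are both $\theta(m)+O(\e^{1/4})$. Returning to the coordinate $p$ proves part 1. \hfill$\square$

\end{document}
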